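# On Confidence Bands from Exchangeable Sources in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work asks whether source datasets can narrow a simultaneous confidence band for the slope of a target functional linear model, when the band must remain valid even if the tasks are dissimilar. We take slopes in a Sobolev RKHS of order $s$, sub-Gaussian data, and predictors of a common smoothness $a$ with unknown, task-specific covariances. If coverage is required for every fixed target, sources cannot improve the polynomial rate. If the tasks are exchangeable and coverage is marginal over the target, they can. With $r=s+a$, we determine the optimal width up to logarithmic factors for $L$ sources of size $n$ and a target of size $n_0$, when $\log^2n\le L\le n^{4r-1}$ and $n_0\le n^{2r}$. For identical tasks and $n_0\le n$, it stays at the single-source value $n^{-(2s-1)/(4r)}$ until $L$ reaches $n^{1/(2r)}$, and then equals $(n\sqrt L)^{-(2s-1)/(4r+1)}$. A small proportion $\eta$ of non-transferable tasks replaces $L$ by $\min(L,\eta^{-2})$. One polynomial-time band attains the optimal width, up to logarithms, for every bounded convex class of contrasts that is symmetric within wavelet levels, without knowing the class or $\eta$.

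## 1 Introduction

Transfer learning is now known to improve prediction in *functional linear regression* (FLR). Lin and Reimherr [2022] measured the similarity of two tasks by the distance between their slopes in a reproducing kernel Hilbert space (RKHS), and bounded the resulting gain in excess risk. They closed by asking whether sources can also give a narrower confidence band for the slope.

A better estimator does not settle this question. A narrow band asserts that the transfer has worked, and the data must support that assertion. The target slope may differ from all source slopes by one thin bump that the target sample cannot see. A band that is valid for every fixed target must allow for this bump, however many sources there are.

The situation changes when the target is one task among exchangeable ones. This holds if tasks are drawn from a population. It also holds if a fixed list of tasks, such as market sectors, is put in random order. The sources then carry information about how far a typical task lies from their center. Since the source slopes are observed with noise, one might expect this information to stop at the accuracy of a single source. We show that this barrier is real up to a polynomial number of sources, and that it disappears beyond that number.

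### 1.1 Contributions

All results are under the smoothness, tail and sample size conditions of Section 2. Optimality is up to powers of $\log n$.

1. We construct a band with marginal coverage for every exchangeable sequence of tasks. It needs no similarity radius, no list of transferable sources and no separation condition. The covariance operators need not commute, and the sources need not follow a linear model.

2. We give one formula for the optimal width, with matching upper and lower bounds. It covers populations in which all but a small proportion $\eta$ of the tasks have contrasts in a bounded convex set that is symmetric within wavelet levels. The formula produces the effective sample size $n\sqrt L$, and for Hölder contrasts also $nL^{1/4}$. About $\sqrt L$ non-transferable sources cost nothing, while a fixed proportion of them removes the polynomial gain from increasing $L$.

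3. We show that smoothness alone can be transferred. When the slopes share only a higher Sobolev order, enough sources make the band adapt to that order, with no self-similarity assumption. We determine how many are needed.

Section 2 sets up the problem, Section 3 gives the algorithms and Section 4 states the results. Proofs are in the Appendix.

### 1.2 Related Literature

The RKHS theory of prediction in FLR is developed in Cai and Yuan [2012]. Transfer versions include Lin and Reimherr [2022] and Yang and Zhou [2026]. Chakraborty and Maity [2026] study the cost of unknown source biases for estimation, and Meng and Li [2026] study limits of honest inference with heterogeneous sources.

Low [1997] showed that honest nonparametric intervals cannot adapt, and our Proposition 1 is his argument. For one dataset, known remedies assume self-similarity [Giné and Nickl, 2010], cover only most points of the domain [Cai et al., 2014; Imaizumi and Kato, 2019], or use $L^2$ balls [Robins and van der Vaart, 2006]. Our bands cover the whole function, and we average over tasks instead.

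This form of coverage comes from empirical Bayes inference [Morris, 1983] and conformal prediction [Vovk et al., 2005; Dunn et al., 2023]. We use the conformal rank argument. The closest work is Armstrong et al. [2022], who obtain average coverage for scalar effects from estimated second and fourth moments. We borrow their idea of controlling coverage through moments of the unobserved effects. To our knowledge, the optimal width for function-valued effects, and its dependence on the number of tasks, has not been determined before.

Several tools are classical. The denominator $4r+1$ is that of nonparametric testing [Ingster and Suslina, 2003]. Unbiased estimation of even powers and moment matching follow Lepski et al. [1999] and Cai and Low [2011]; see Kania et al. [2025] for their use in testing imprecise hypotheses. A fixed proportion of shifted observations is also known to leave only logarithmic rates in mean estimation [Kotekal and Gao, 2025; Diakonikolas et al., 2025].

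## 2 Preliminaries and Notation

### 2.1 Functional Linear Regression

Fix $s,a>1/2$ and put $r=s+a$. Let $\{\psi_{jk}:j\ge0,\ 1\le k\le D_j\}$ be a sufficiently regular orthonormal wavelet basis of $L^2[0,1]$ [Cohen et al., 1993]. Level $0$ holds the scaling functions. We have $D_0=D_1\ge8$ and $D_{j+1}=2D_j$ for $j\ge1$, so levels $0,\dots,J$ contain $D_{J+1}$ functions. We use the standard bounds

$$\Big\|\sum_kv_k\psi_{jk}\Big\|_\infty\le C_\psi D_j^{1/2}\|v\|_\infty,\qquad \|\psi_{jk}\|_\infty\ge c_\psi D_j^{1/2}.\tag{1}$$

For a function $\beta$, put $\theta_{jk}(\beta)=D_j^{-a}\langle\beta,\psi_{jk}\rangle$, and write $\theta_j(\beta)\in\mathbb R^{D_j}$ for level $j$. The kernel $K=\sum_{j,k}D_j^{-2s}\psi_{jk}\otimes\psi_{jk}$ generates the Sobolev space $H^s$, with

$$\|\beta\|_K^2=\sum_jD_j^{2r}\|\theta_j(\beta)\|_2^2 .$$

A *task* is a law of $(X,Y)\in L^2[0,1]\times\mathbb R$. Fix $\kappa,R,\sigma>0$.

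**Assumption 1.** *Every task satisfies, for all $f\in L^2$ and $p\ge2$,*

$$\|\langle X,f\rangle\|_{L^2}\ge\kappa^{-1}\|\theta(f)\|_2,\qquad \|\langle X,f\rangle\|_{L^p}\le\kappa\sqrt p\,\|\theta(f)\|_2,\qquad \|Y\|_{L^p}\le(\kappa R+\sigma)\sqrt p .$$

The conditions on $X$ hold, for some $\kappa$, for any centered Gaussian process whose covariance kernel generates $H^a$. An example is the Matérn process with parameter $a-1/2$. For centered $X$ with covariance $C$, the eigenvalues of $K^{1/2}CK^{1/2}$ then decay as $i^{-2r}$, so $r$ has the same meaning as in Lin and Reimherr [2022].

A task is *regular* if

$$\mathrm E[Y\mid X]=\langle X,\beta\rangle\quad\text{for some }\beta\text{ with }\|\beta\|_K\le R .$$

### 2.2 Problem Setup and Transferability

The target task is $P_0$ and the sources are $P_1,\dots,P_L$. Given the tasks, we observe independent i.i.d. samples, of size $n_0$ from the target and $n$ from each source. Fix $\alpha\in(0,1/4]$.

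A band has a center $\hat\beta$ and a half-width $\hat w$. For a band of varying width, $\hat w$ is its largest half-width. The band is *honest* if

$$\mathrm P\big(P_0\text{ is regular and }\|\hat\beta-\beta^{(0)}\|_\infty>\hat w\big)\le\alpha\tag{2}$$

whenever $(P_0,\dots,P_L)$ is exchangeable. No similarity is assumed in (2).

Similarity enters only when we evaluate the width. A *contrast class* is a nonempty convex set $\mathcal A\subset\{\delta:\|\delta\|_K\le2R\}$ that is invariant under arbitrary sign changes of wavelet coefficients and under permutations within each level. Intersections of such classes are again contrast classes, so several kinds of similarity can be imposed together.

With $r'=s'+a$, the main examples are

$$\mathcal A_2(s',h)=\Big\{\delta:\sum_jD_j^{2r'}\|\theta_j(\delta)\|_2^2\le h^2\Big\},\qquad s'\ge s,$$

$$\mathcal A_\infty(s',h)=\Big\{\delta:\sup_jD_j^{r'+1/2}\|\theta_j(\delta)\|_\infty\le h\Big\},\qquad s'>s,$$

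for any $h\ge0$ that keeps them inside the ball of radius $2R$. These are Sobolev RKHS balls and Hölder–Zygmund balls.

Let $\mathcal P(\mathcal A,\eta)$ consist of the distributions $\Pi$ on tasks with the following property: for some center $\beta^*$, a task is regular and has $\beta-\beta^*\in\mathcal A$ with probability at least $1-\eta$. Such tasks are called *transferable*. The others need only satisfy Assumption 1. Under $\mathrm P_\Pi$, the $L+1$ tasks are i.i.d. from $\Pi$.

**Assumption 2.** *$\log^2n\le L\le n^{4r-1}$, $\ 1\le n_0\le n^{2r}$, and $\ 0\le\eta\le\alpha/10$.*

### 2.3 Notation

Constants $c,C$, the relations $\lesssim$ and $\asymp$, terms $o(1)$, and the phrase "for large $n$" depend only on $s,a,\kappa,R,\sigma,\alpha$ and the basis. In Corollary 1 they may also depend on $s'$. For a signed measure $\zeta$, we write $\|\zeta\|$ for its total variation norm and $\zeta^\pm$ for its positive and negative parts.

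## 3 Transfer Methodology

### 3.1 Estimates Within a Task

For a sample of size $N$ and a number of initial levels, let $Z_i=(D_j^a\langle X_i,\psi_{jk}\rangle)_{j,k}$ and

$$\hat\theta=\Big(\sum_iZ_iZ_i^\top+N^{-r}I\Big)^{-1}\sum_iZ_iY_i .\tag{3}$$

Let $J$ be the largest integer with $d:=D_{J+1}\le n/\log^2n$. Split each source into $M=2\lceil\log n\rceil$ folds of size $\lfloor n/M\rfloor$. Applying (3) on levels $0,\dots,J$ gives $\hat\theta^{(l,1)},\dots,\hat\theta^{(l,M)}$.

If $n_0\ge\log^6n$, also compute $\hat\theta^{(0)}$ from the whole target sample. Use the fewest initial levels whose total dimension is at least $n_0^{1/(2r)}$.

Form three disjoint groups of sources $\mathcal G_1,\mathcal G_2,\mathcal G_3$, each of size $L'=\lfloor L/3\rfloor$. Put

$$u=\frac{\log^4n}{\sqrt n},\qquad u_0=\frac{\log^4n}{\sqrt{n_0}},\qquad\gamma=\frac{\alpha}{4(J+1)} .$$

### 3.2 Certifying Similarity Below the Noise Level

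One source determines its own coefficients to within $u$. To certify a smaller radius, we multiply estimates from $m$ independent folds. This gives an unbiased estimate of an $m$-th power sum, without knowledge of the noise law or the covariance. Averaging over sources then reduces the error, and clipping limits the influence of distant sources.

> **Algorithm 1** (certified radius at level $j\le J$)
>
> **Center step.** For each $k$, take the median of $\hat\theta^{(l,1)}_{jk}$ over $l\in\mathcal G_1$. Clip each value to within $4u$ of this median, and let $\hat c_{jk}$ be the average of the clipped values.
>
> **Certification step.** For each even $m\in[2,M]$, put $B=u^m\sqrt{D_j}$ and $\Delta=B\log n/\sqrt{L'}$. Compute
> $$T_l=\sum_k\prod_{f=1}^m\big(\hat\theta^{(l,f)}_{jk}-\hat c_{jk}\big),\qquad \bar T=\frac1{L'}\sum_{l\in\mathcal G_2}\min(T_l,2B),\qquad\hat\mu_{jm}=\Big(\frac{2(\bar T+\Delta)_+}{\gamma}\Big)^{1/m}.$$
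>
> **Return** $\hat c_j$ and $\hat\mu_j=\min_m\hat\mu_{jm}$.

### 3.3 The Transfer Band

At each level, the band relies on smoothness, on the target sample or on the sources, whichever is most precise.

> **Algorithm 2** (transfer band)
>
> **Step 1.** For each $j\le J$, consider these sup-norm balls in $\mathbb R^{D_j}$:
> - center $0$ and radius $D_j^{-r}\log n$;
> - center $\hat\theta^{(0)}_j$ and radius $u_0$, if this estimate was computed;
> - center $\hat c_j$ and radius $\hat\mu_j$, if $\hat\mu_j<u$.
>
> Select one with the smallest radius $\rho_j$. Let $\tilde\theta_j$ be the coordinatewise projection of $\hat c_j$ onto it.
>
> **Step 2.** For $l\in\mathcal G_3$, compute
> $$\hat S_l=\sum_{j\le J}D_j^{a+1/2}\min\big\{2\rho_j,\ \|\hat\theta_j^{(l,1)}-\hat c_j\|_\infty+u\big\}.$$
> Let $\hat S$ be the $(\lfloor\alpha L'/4\rfloor+1)$-th largest of these values.
>
> **Return** $\hat\beta=\sum_{j\le J}\sum_kD_j^a\tilde\theta_{jk}\psi_{jk}$ and $\hat w=C_\psi\hat S+d^{1/2-s}\log n$.

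Apart from the data and the basis, the algorithms use only $s$, $a$ and $\alpha$.

## 4 Theoretical Results

### 4.1 Optimal Width

We first record why coverage must be averaged over the target.

**Proposition 1.** *Suppose a band satisfies (2) for every deterministic list of tasks obeying Assumption 1. Let the target follow a linear model with independent $N(0,\sigma^2)$ noise and $\|\beta^{(0)}\|_K\le R/2$. Then, whatever the sources are,*
$$\mathrm P\big(\hat w\ge c\,n_0^{-\frac{2s-1}{4r}}\big)\ge1/3 .$$

To state the main results, define

$$L_*=\min(L,\eta^{-2}),\qquad x_j=\min(1,D_j/L_*)^{1/2},\qquad\tau_{jm}=\sup_{\delta\in\mathcal A}\|\theta_j(\delta)\|_m,$$

and

$$\mu_j=\min\Big\{D_j^{-r},\ \frac1{\sqrt{n_0}},\ \inf_{m=2,4,\dots}\Big[\tau_{jm}+\frac{x_j^{1/m}}{\sqrt n}\Big]\Big\},\qquad W=\max_{j:\,D_j\le n}D_j^{a+1/2}\mu_j .\tag{4}$$

Here $\mu_j$ is roughly the size of the largest bump at level $j$ that the data cannot rule out. A higher order $m$ separates a bump better from diffuse variation between tasks, but its power sum is harder to estimate.

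**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, for large $n$, the band of Algorithm 2 is honest. It always satisfies $\hat w\le n_0^{-(2s-1)/(4r)}\log^Cn$. Moreover, for every contrast class $\mathcal A$,*

$$\sup_{\Pi\in\mathcal P(\mathcal A,\eta)}\mathrm E_\Pi\hat w\le W\log^Cn .$$

**Theorem 2 (Lower Bound).** *Let Assumption 2 hold and let $n$ be large. Fix a contrast class $\mathcal A$, a predictor law satisfying Assumption 1, and $\beta^*$ with $\|\beta^*\|_K\le R/2$. There is $\Pi\in\mathcal P(\mathcal A,\eta)$ with center $\beta^*$ such that every honest band satisfies*

$$\mathrm P_\Pi\big(\hat w\ge W/\log^7n\big)\ge1/3 .$$

*This remains true if (2) is required only for i.i.d. tasks that follow linear models with this predictor law and independent $N(0,\sigma^2)$ noise.*

Thus $W$ is the optimal half-width up to logarithmic factors. The lower bound applies even to bands that are designed for the given $\mathcal A$, $\eta$ and $\beta^*$, and that know the covariance and noise level.

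### 4.2 Explicit Rates

**Corollary 1.** *Under Assumption 2, put*

$$W_0=\min\Big\{n_0^{-\frac{2s-1}{4r}},\ n^{-\frac{2s-1}{4r}},\ \big(n\sqrt{L_*}\big)^{-\frac{2s-1}{4r+1}}\Big\}.$$

*(a) If $\mathcal A=\{0\}$, then $W\asymp W_0$.*

*(b) If $\mathcal A=\mathcal A_2(s',h)$, then*
$$W\asymp W_0+h\,(1\vee n_0h^2)^{-\frac{2s'-1}{4r'}}.$$

*(c) If $\mathcal A=\mathcal A_\infty(s',h)$ and $n_0\le n$, then*
$$W\asymp W_0+h\,(1\vee n_0h^2)^{-\frac{s'}{2r'+1}}+h\min\Big\{1,\ (nh^2)^{-\frac{2s'-1}{4r'}},\ \big(nh^2L_*^{1/4}\big)^{-\frac{4s'-2}{8r'+1}}\Big\}.$$

Part (b) with $s'=s$ uses the similarity measure of Lin and Reimherr [2022]. Its two terms correspond to their transfer and debias terms. The first term behaves differently from its counterpart in prediction, which depends on the pooled size $nL$. Here, increasing $L$ gives no polynomial gain until $L_*$ reaches $n^{1/(2r)}$. For example, with $s=a=1$, $\eta=0$ and $n_0\le n$, the width for identical tasks is $n^{-1/8}$ up to $L=n^{1/4}$, and $(n\sqrt L)^{-1/9}$ afterwards.

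The last term in (c) arises because second moments cannot distinguish a diffuse contrast from a bump of the same energy. Fourth moments can, at the effective sample size $nL^{1/4}$.

**Remark 1 (transferring smoothness).** Take $\beta^*=0$, $h=R$, $s'>s$, $\eta=0$ and $n_0=n$ in (b). The slopes are then drawn from an arbitrary distribution on a ball of $H^{s'}$. A single-task band built for this ball has width $n^{-(2s'-1)/(4r')}$, up to logarithms. By Theorems 1 and 2, a band that is honest over the larger $H^s$ ball can match this width if and only if, up to logarithms,

$$n\sqrt L\ \gtrsim\ n^{\frac{(2s'-1)(4r+1)}{4r'(2s-1)}} .$$

Algorithm 2 does so without knowing $s'$. If $s\ge1$ and $L=\lfloor n^{4r-1}\rfloor$, the condition holds for every $s'>s$.

## 5 Conclusion and Future Work

We have determined, up to logarithms and in the range of Assumption 2, how much exchangeable sources can narrow an honest band in FLR. The width is governed by how much similarity the sources can certify, and this can be polynomially larger than the error of the pooled estimator.

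Several questions remain. Our logarithmic factors are conservative, and a practical version would need sharper calibration. For $L>n^{4r-1}$ the relevant dimension exceeds the size of a source, and our proofs do not apply. Predictors of different smoothness orders, and contrast classes without wavelet symmetry, are also not covered.

## A Appendix: Proofs

The lemmas are stated and proved in A.5.

### A.1 Proof of Proposition 1

Take the first level with $D_j\ge n_0^{1/(2r)}$. Add $c/\sqrt{n_0}$ to $\theta_{j1}(\beta^{(0)})$, and leave the sources unchanged. For small $c$, the new target is regular. The Kullback–Leibler divergence between the two data laws is at most $\kappa^2c^2/\sigma^2$, so their total variation distance is at most $1/6$.

Under the original law, the band therefore contains both slopes with probability at least $1-2\alpha-1/6\ge1/3$. By (1), their sup-norm distance is at least a constant times $n_0^{-(2s-1)/(4r)}$. ∎

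### A.2 Proof of Theorem 1

**A good event.** Put $p=6r\log n$. We use repeatedly that $\mathrm P(|U|>e\|U\|_{L^p})\le e^{-p}=n^{-6r}$.

Let $\bar\theta^{(l)}$ be the mean of one fold estimate under $P_l$. This is a function of $P_l$ alone, so it is also defined for $l=0$. By Lemma 2, given the tasks, the fold errors $\xi^{(l,f)}=\hat\theta^{(l,f)}-\bar\theta^{(l)}$ satisfy

$$\|\langle v,\xi^{(l,f)}\rangle\|_{L^p}\le\nu\|v\|_2,\qquad\nu=C\log^{5/2}n/\sqrt n .$$

For large $n$ we have $u\ge16M\nu$ and $u\ge e\sqrt p\,\nu$. Lemma 2 also gives

$$\|\bar\theta_j^{(l)}-\theta_j(\beta^{(l)})\|_2\le Cd^{-r}\qquad\text{for regular tasks and }j\le J.\tag{5}$$

Let $\Omega$ be the event on which the following hold.

- $\|\xi^{(l,1)}\|_\infty\le u$ for all sources.
- If the target is regular, every computed coordinate of $\hat\theta^{(0)}$ is within $u_0$ of its true value.
- For every $j\le J$ and even $m\le M$,

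$$\tfrac12\bar Q-\Delta\le\bar T\le2\bar Q+\Delta,\qquad\text{where }\ \bar Q=\frac1{L'}\sum_{l\in\mathcal G_2}\min\big(\|\bar\theta^{(l)}_j-\hat c_j\|_m^m,\,B\big).\tag{6}$$

The second item uses Lemma 2 with $N=n_0$, where the bias is at most $C/\sqrt{n_0}$. The third uses Lemma 3, conditionally on the tasks and the data of $\mathcal G_1$. The union bound involves $O(nL)=O(n^{4r})$ events, so $\mathrm P(\Omega^c)\lesssim n^{-2r}$.

**Coverage.** We use the following rank fact. Among $L'+1$ exchangeable scores, the probability that at most $k$ others are at least as large as a given one is at most $(k+1)/(L'+1)$.

Put $s_{lj}=\|\bar\theta_j^{(l)}-\hat c_j\|_\infty$. Suppose that $\Omega$ holds and $\hat\mu_j=\hat\mu_{jm}<u$. Each $l\in\mathcal G_2$ with $s_{lj}>\hat\mu_j$ contributes more than $\hat\mu_j^m$ to $L'\bar Q$. By (6), $\bar Q\le\gamma\hat\mu_j^m$. Hence there are at most $\gamma L'$ such sources.

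The scores $s_{lj}$, $l\in\{0\}\cup\mathcal G_2$, are exchangeable given the data of $\mathcal G_1$. The rank fact gives

$$\mathrm P\big(\Omega,\ \hat\mu_j<\min(u,s_{0j})\text{ for some }j\big)\le(J+1)(\gamma+1/L')=\alpha/4+o(1).$$

Next put $S_l=\sum_{j\le J}D_j^{a+1/2}\min(2\rho_j,s_{lj})$. The radii $\rho_j$ depend only on the data of $\mathcal G_1\cup\mathcal G_2$. So the $S_l$, $l\in\{0\}\cup\mathcal G_3$, are exchangeable given these data. On $\Omega$ we have $\hat S_l\ge S_l$, and therefore

$$\mathrm P(\Omega,\ S_0>\hat S)\le\alpha/4+o(1).$$

Suppose that the target is regular, $\Omega$ holds, and neither exceptional event occurs. Each selected ball then contains $\theta_j(\beta^{(0)})$ or $\bar\theta_j^{(0)}$. Projection onto it is 1-Lipschitz in the sup-norm, and its diameter is $2\rho_j$. By (5),

$$\|\tilde\theta_j-\theta_j(\beta^{(0)})\|_\infty\le\min(2\rho_j,s_{0j})+Cd^{-r}.$$

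For $j>J$ we have $\|\theta_j(\beta^{(0)})\|_\infty\le RD_j^{-r}$. Summing with (1) gives

$$\|\hat\beta-\beta^{(0)}\|_\infty\le C_\psi S_0+Cd^{1/2-s}\le\hat w .$$

The probability in (2) is thus at most $\alpha/2+o(1)$.

**The deterministic bound.** If $\hat\theta_j^{(0)}$ was not computed, then $n_0<\log^6n$ or $D_j\ge n_0^{1/(2r)}$. In both cases $D_j^{-r}\log n\le u_0$. So we always have

$$\rho_j\le\min(D_j^{-r}\log n,\ u_0).\tag{7}$$

Summing over $j$ and using $n_0\le n^{2r}$ gives the stated bound on $\hat w$.

**Width under $\Pi$.** Let $q$ be the number of non-transferable sources in one group. Since $\mathrm E2^q\le e^{\eta L'}$, we have $q\le2\eta L'+2p$ with probability at least $1-e^{-p}$. By Assumption 2, this implies

$$q\le\alpha L'/4,\qquad q/L'\lesssim L_*^{-1/2}.$$

By Lemma 1(i), the sum of $\xi^{(l,1)}$ over transferable $l\in\mathcal G_1$ has sup-norm at most $u\sqrt{L'}$, with probability at least $1-de^{-p}$. We work on the intersection of these events, for all three groups, with $\Omega$. Its complement has probability $O(n^{-2r})$.

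Fix $j\le J$ and write $\theta^*=\theta_j(\beta^*)$. By (5), transferable tasks satisfy

$$\|\bar\theta_j^{(l)}-\theta^*\|_m\le t_m:=\tau_{jm}+Cd^{-r},\qquad 2\le m\le\infty .$$

Let $V_j$ be the largest value of the minimum in Step 2 over transferable $l\in\mathcal G_3$. Each median is within $t_\infty+u$ of the corresponding coordinate of $\theta^*$. Hence $\|\hat c_j-\theta^*\|_\infty\le t_\infty+5u$, and

$$V_j\le2t_\infty+7u.\tag{8}$$

We claim that, for each even $m\le M$,

$$V_j\lesssim(t_m+ux_j^{1/m})\log n.\tag{9}$$

If $x_j=1$ or $t_m>u$, this follows from (8). Suppose instead that $x_j<1$ and $t_m\le u$. Then no transferable value is clipped in the center step, and every clipped value is within $6u$ of its coordinate of $\theta^*$.

Consequently $\hat c_j-\theta^*$ is the sum of two vectors. The first has $\ell_m$ norm at most $t_m$. The second has sup-norm at most $u/\sqrt{L'}+6uq/L'\lesssim uL_*^{-1/2}$. Thus $\|\hat c_j-\theta^*\|_m\le t_m+Cux_j$.

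Since $BL_*^{-1/2}=u^mx_j$, it follows that

$$\bar Q\le(2t_m+Cux_j)^m+Cu^mx_j,\qquad\Delta\lesssim u^mx_j\log n .$$

Now (6), $\gamma^{-1}\lesssim\log n$ and $m\ge2$ give $\hat\mu_j\lesssim(t_m+ux_j^{1/m})\log n$. If $\hat\mu_j<u$, then $V_j\le2\hat\mu_j$. Otherwise (8) gives $V_j\le9u\le9\hat\mu_j$. This proves (9).

For $m>M$ we have $\tau_{jM}\le D_j^{1/M}\tau_{jm}\le2\tau_{jm}$ and $x_j^{1/M}\le x_j^{1/m}$. So restricting the infimum in (4) to $m\le M$ costs at most a factor 2. Together with (7), this gives

$$V_j\lesssim\mu_j\log^5n+d^{-r}\log n .$$

Because $q\le\alpha L'/4$, we have $\hat S\le\sum_jD_j^{a+1/2}V_j$. The complementary event is handled by the deterministic bound. Therefore $\mathrm E_\Pi\hat w\le(W+n^{1/2-s})\log^Cn$.

Finally, consider the level with $n/2<D_j\le n$. Assumption 2 gives $n_0^{-1/2}\ge n^{-r}$ and $n^{-1/2}x_j^{1/2}\gtrsim n^{-r}$. Hence $\mu_j\gtrsim n^{-r}$ and

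$$W\gtrsim n^{1/2-s}.\tag{10}$$

This completes the proof. ∎

### A.3 Proof of Theorem 2

Fix a level $j$ attaining the maximum in (4). Write $D=D_j$, $\tau_m=\tau_{jm}$ and $v=\mu_j/\log^4n$.

All tasks below have the given predictor law, independent $N(0,\sigma^2)$ noise, and slope

$$\beta^*+D^a\sum_kV_k\psi_{jk},\qquad V\in\mathbb R^D .$$

We identify a population with the law of $V$. The task satisfies Assumption 1 if $\|V\|_2\le R/2$, and it is regular if $\|V\|_2\le RD^{-r}/2$.

Let $A$ be the set of $V$ whose contrast lies in $\mathcal A$. By convexity and sign invariance, $A=\{\theta_j(\delta):\delta\in\mathcal A\}$, and $A$ is closed under shrinking coordinates.

**Step 1: reduction to two populations.** We will find $\mu$ with $v/\log^2n\lesssim\mu\le v$, and populations $\Pi_0,\Pi_1$, with three properties.

- (P1) $\Pi_0\in\mathcal P(\mathcal A,\eta)$, with center $\beta^*$.
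- (P2) Under $\Pi_1$, the signs of $V$ are independent and uniform given the magnitudes. With probability at least $0.99-o(1)$, we have $\|V\|_2\le RD^{-r}/2$ and some $|V_k|$ equals $\mu$.
- (P3) The laws of all the data under $\Pi_0$ and $\Pi_1$ are at total variation distance $o(1)$.

These properties imply the theorem. Under $\Pi_1$, take the event in (P2) for the target, and the first $k$ with $|V_k|=\mu$. Condition on all of the target's $V$ except the sign of $V_k$.

The two possible slopes are regular. They are at sup-norm distance at least $2w$, where $w=c_\psi D^{a+1/2}\mu$. Their data laws have Kullback–Leibler divergence $O(n_0\mu^2)=o(1)$. A band with $\hat w<w$ misses at least one of them. Averaging and using (2),

$$\alpha\ge\tfrac12\big[\mathrm P_{\Pi_1}(\hat w<w)-0.01\big]-o(1).$$

By (P3), $\mathrm P_{\Pi_0}(\hat w\ge w)\ge0.49-o(1)$. Since $w\gtrsim W/\log^6n$, the theorem follows with $\Pi=\Pi_0$.

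If $\tau_\infty\ge\mu_j/2$, take $\mu=v$ and let both populations be uniform on $\pm(v,0,\dots,0)$. All three properties hold.

Assume from now on that $\tau_\infty<\mu_j/2$. Letting $m\to\infty$ in (4) gives $\mu_j<2/\sqrt n$. Let $m\ge2$ be the smallest even integer with

$$x_j^{1/m}\ge\sqrt n\,\mu_j/4.\tag{11}$$

Since $x_j\ge L^{-1/2}$, we have $m\lesssim\log n$. If $m\ge4$, minimality and (4) give $\tau_{m-2}\ge3\mu_j/4$. Put $\mu=v/(100m^2)$.

**Step 2: matching the moments below order $m$.** Suppose first that $m\ge4$. Choose a vector in $A$ with $\ell_{m-2}$ norm at least $\mu_j/2$, and let $b_1\ge\dots\ge b_D$ be its magnitudes. We have

$$\sum_ib_i^{m-2}\le\log(eD)\max_i\,i\,b_i^{m-2}.$$

So some $k\le D$ satisfies $k^{1/(m-2)}b_k\ge\mu_j/(2\sqrt{\log(eD)})$.

Put $t=vk^{-1/(m-2)}$. For large $n$, $t\le b_k/\log^3n$. The set $A$ contains every vector with at most $k$ nonzero entries, each of size at most $b_k$. By convexity,

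$$\text{every vector with at most }k\lceil\log^2n\rceil\text{ nonzero entries of size at most }t\text{ lies in }\tfrac{2}{\log n}A.\tag{12}$$

Lemma 4 gives a signed measure $\zeta$ on $[0,t]$ with total mass zero and $i$-th moment $\mu^i$ for $1\le i\le m-2$. Its norm satisfies

$$\|\zeta\|\le\sum_{i=1}^{m-2}\frac{(k^{1/(m-2)}/50)^i}{i!}\le\frac k{40}.$$

If $m=2$, take instead $\zeta=0$, $k=1$ and $t=0$.

Writing $\delta_y$ for a point mass, define

$$g_0=\delta_0+\frac5D\big(\zeta^+-\|\zeta^+\|\delta_0\big),\qquad g_1=\delta_0+\frac5D\big(\delta_\mu-\delta_0+\zeta^--\|\zeta^-\|\delta_0\big).$$

These are probability measures on $[0,v]$, because $D\ge8$ and $k\le D$. Their difference is $\frac5D(\delta_\mu-\delta_0-\zeta)$. Since $kt^i\le v^i$ for $i\ge m$, for even $i$ we obtain

$$\int y^i\,d(g_1-g_0)=0\quad(i<m),\qquad\Big|\int y^i\,d(g_1-g_0)\Big|\le\frac{v^i}D\quad(i\ge m).\tag{13}$$

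Let $G_0$ and $G_1$ be the laws of $V$ with i.i.d. magnitudes from $g_0$ and $g_1$, and independent uniform signs.

The number of coordinates drawn from $\zeta^\pm$ is binomial with mean at most $k/8$. It exceeds $k\lceil\log^2n\rceil$ with probability at most $e^{k/8}2^{-k\log^2n}=o(1/L)$. By (12) and $\mathcal A\subset\{\|\delta\|_K\le2R\}$, a task from $G_0$ is transferable with probability $1-o(1/L)$.

Under $G_1$, the number of coordinates drawn from $\delta_\mu$ is binomial with mean 5. It lies in $[1,\log^2n]$ with probability at least $1-e^{-5}-o(1)$. On this event, these coordinates have Euclidean norm at most $\mu\log n=o(D^{-r})$. The remaining coordinates are controlled by (12). So $G_1$ satisfies (P2).

**Step 3: comparison with Gaussian observations.** Let $\mathbf Z$ be the level-$j$ design matrix of a task. Put

$$\epsilon=c/\sqrt n\quad\text{for sources},\qquad\epsilon_0=c/\sqrt{n_0+D+\log n}\quad\text{for the target},$$

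with a small constant $c\le R/2$. By Lemma 1(ii) and $D\le n$, with probability $1-o(1)$ every source has $\epsilon\|\mathbf Z\|_{\rm op}\le\sigma$, and the target has $\epsilon_0\|\mathbf Z\|_{\rm op}\le\sigma$.

On this event, the responses of a source can be simulated from $V+\epsilon\xi$, where $\xi\sim N(0,I_D)$. Multiply by $\mathbf Z$, add the known contribution of $\beta^*$, and add independent $N(0,\sigma^2I-\epsilon^2\mathbf Z\mathbf Z^\top)$ noise. The same holds for the target with $\epsilon_0$. The designs are independent of the vectors $V$. It is therefore enough to prove (P3) for these Gaussian observations.

Put $z=v/\epsilon$ and $\lambda=4/(c\log^4n)$. By $\mu_j<2/\sqrt n$ and (11),

$$z\le\lambda,\qquad z^m\le\lambda^m\sqrt{D/L_*}.\tag{14}$$

Lemma 5 and (13) bound the $\chi^2$ divergence for one coordinate by $z^{2m}/D^2$. So, for one source, the Kullback–Leibler divergence between the observations under $G_1$ and $G_0$ is at most $z^{2m}/D$.

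For the target, $v/\epsilon_0=o(1)$, because $\mu_j\le\min(n_0^{-1/2},D^{-1/2})$. The same bound shows that its divergence is $o(1)$.

If $L_*=L$, the total divergence of the sources is at most $Lz^{2m}/D\le\lambda^4=o(1)$. Take $\Pi_1=G_1$, and let $\Pi_0$ be $G_0$ conditioned on transferability. The conditioning changes the joint law by $o(1)$, so (P1)–(P3) hold.

**Step 4: the case $L_*=\eta^{-2}<L$.** Here non-transferable tasks will cancel the remaining moments. Measure magnitudes in units of $\epsilon$, so that $g_0$ and $g_1$ are supported on $[0,z]$. Let $H=\lceil\log n\rceil$. Note that $H!/C^H$ grows faster than every power of $n$.

Apply Lemma 4 on $[0,1]$, prescribing the even moments of $g_1-g_0$ and zero odd moments, up to order $H$. By (13) and (14), we get a signed measure $\omega$ of total mass zero with

$$\|\omega\|\le\frac{(2H^2z)^m}D\le(2H^2\lambda)^2\frac\eta{\sqrt D}.$$

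Write $\omega=yD^{-1/2}(\omega_1-\omega_2)$, where $\omega_1,\omega_2$ are probability measures on $[0,1]$ and $0\le y\lesssim\eta/\log^4n$. For $|y_1|,|y_2|\le1$, define

$$g_{y_1,y_2}=g_0+\frac{y_1}{\sqrt D}(\omega_1-g_0)+\frac{y_2}{\sqrt D}(\omega_2-g_0),\qquad F_{y_1,y_2}=\big(f_{g_{y_1,y_2}}\big)^{\otimes D},$$

with $f_g$ as in Lemma 5.

When $y_1,y_2\ge0$, $g_{y_1,y_2}$ is a probability measure. Let $G_{y_1,y_2}$ be the corresponding law of $V$. Its tasks satisfy Assumption 1, since $\|V\|_2\le\epsilon\sqrt D\le R/2$ in the original units. The same bound holds under $G_0$ and $G_1$.

The signed measure $g_{y,-y}=g_0+\omega$ has the same even moments as $g_1$ up to order $H$. Their difference has norm at most 3. Lemma 5 gives

$$\|f_{g_{y,-y}}-f_{g_1}\|_1^2\le\sum_{i>H}9/i! ,$$

which decays faster than every power of $n$. Expanding the tensor product yields

$$\|F_{y,-y}-f_{g_1}^{\otimes D}\|_1\le\big(1+\|f_{g_{y,-y}}-f_{g_1}\|_1\big)^D-1=o(1/L).\tag{15}$$

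Next we express $F_{y,-y}$ through members of the family with nonnegative parameters. Put $\phi_i=(f_{\omega_i}-f_{g_0})/f_{g_0}$ for $i=1,2$. Under $f_{g_0}$, these functions have mean zero and, by Lemma 5, second moment at most 1. We have

$$\frac{F_{y_1,y_2}}{F_{0,0}}=\bigotimes_{k=1}^D\Big(1+\frac{y_1\phi_1+y_2\phi_2}{\sqrt D}\Big).$$

The terms in the expansion of this product are orthogonal in $L^2(F_{0,0})$. The part of degree $i$ in $(y_1,y_2)$ has squared norm at most $\binom Di(4/D)^i\le4^i/i!$. Thus $F_{y_1,y_2}$ is a polynomial of degree at most $H$ in $(y_1,y_2)$, up to an $L^1$ error $o(1/L)$ that is uniform on $[-1,1]^2$.

By Lemma 4, there are signed measures $\pi_1,\pi_2$ on $[0,1]$ such that $\delta_0+\pi_1$ and $\delta_0+\pi_2$ have the moments of $\delta_y$ and $\delta_{-y}$ up to order $H$. Their norms are at most $e^{2H^2y}-1=o(\eta)$. Put

$$\pi=(\delta_0+\pi_1)\otimes(\delta_0+\pi_2)-\delta_{(0,0)} .$$

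Then $\pi$ has total mass zero and $\|\pi\|=o(\eta)$. The polynomial approximation gives

$$\Big\|F_{y,-y}-F_{0,0}-\int F_{y_1,y_2}\,d\pi\Big\|_1=o(1/L).\tag{16}$$

Finally, define

$$\Pi_0=\frac{G_0+\int G_{y_1,y_2}\,d\pi^+}{1+\|\pi\|/2},\qquad\Pi_1=\frac{G_1+\int G_{y_1,y_2}\,d\pi^-}{1+\|\pi\|/2}.$$

By (15) and (16), the Gaussian observations of one source under these populations are at distance $o(1/L)$. Those of the target are at distance $o(1)$, by Step 3 and $\|\pi\|=o(1)$. This gives (P3).

Property (P2) is inherited from $G_1$. Conditioning the component $G_0$ on transferability gives (P1), because $\|\pi\|\le\eta$. This conditioning changes the joint law by only $o(1)$. ∎

### A.4 Proof of Corollary 1

In these examples, we may maximize (4) over real $D\ge1$. Each expression changes by a bounded factor when $D$ doubles. By (10), values $D>n$ contribute at most a constant times $W$.

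Put $b=a+1/2$ and

$$A_0=D^{1/2-s},\qquad E=\frac{D^b}{\sqrt{n_0}},\qquad B_m=\frac{D^b}{\sqrt n}\min(1,D/L_*)^{1/(2m)} .$$

**(a)** Here $W\asymp\max_D\min(A_0,E,B_2)$. The decreasing function $A_0$ meets the increasing function $\min(E,B_2)$ at

$$D=\max\big\{n_0^{1/(2r)},\ n^{1/(2r)},\ (n^2L_*)^{1/(4r+1)}\big\}.$$

Its value there is $W_0$.

**(b)** Now $D^b\tau_{jm}=hD^{1/2-s'}\lesssim A_0$ for every $m$. Hence

$$W\asymp W_0+\max_D\min(hD^{1/2-s'},E).$$

The last maximum is attained at $D=(1\vee n_0h^2)^{1/(2r')}$.

**(c)** Put $A_m=D^b\tau_{jm}=hD^{1/m-s'}$ for $2\le m\le\infty$. After multiplying $A_0$ by a constant, $A_m$ is nonincreasing in even $m\ge0$, while $B_m$ is nondecreasing. Therefore

$$\min\Big\{A_0,\ \inf_{m\ge2}\max(A_m,B_m)\Big\}=\max\Big\{A_\infty,\ \sup_{m\ge0}\min(A_m,B_{m+2})\Big\}.$$

To see this, note that "$\ge$" follows from monotonicity. Conversely, let $w$ be below the left side. The first $m$ with $B_{m+2}>w$ has $A_m>w$. If there is no such $m$, then $A_\infty\ge w$.

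Put $U_m=\max_D\min(A_m,B_{m+2})$. Since $n_0\le n$, we have $B_m\le E$, and so

$$W\asymp\max_D\min(A_\infty,E)+\sup_mU_m .$$

The first summand is the second term of (c), and it is at least $U_\infty$. We also have $U_0\asymp W_0$. Solving $A_2=B_4$ subject to $D\ge1$ shows that $U_2$ is the third term of (c).

It remains to show that $U_m\le\max(U_2,U_\infty)$ for $m\ge2$. Fix $0<w\le h$, and put $t=1/m\in[0,1/2]$ and $y(t)=\log(h/w)/(s'-t)$. Then $A_m\ge w$ exactly when $\log D\le y(t)$. So $U_m\ge w$ if and only if

$$\Phi(t):=b\,y(t)-\frac t{2+4t}\big(\log L_*-y(t)\big)_+\ \ge\ \log(w\sqrt n).$$

The function $y$ is convex and nondecreasing. Where $y\le\log L_*$, the subtracted term is a product of two nonnegative concave functions, one increasing and one nonincreasing. It is therefore concave, and $\Phi$ is convex there. On the remaining part of the interval, $\Phi=by$ is nondecreasing. Hence $\Phi$ is maximized at $t=0$ or $t=1/2$, which proves the claim. ∎

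### A.5 Lemmas

**Lemma 1.** *(i) [Rio, 2009, Theorem 2.1] Martingale differences $U_i$ satisfy $\|\sum_iU_i\|_{L^p}^2\le(p-1)\sum_i\|U_i\|_{L^p}^2$ for $p\ge2$.*

*(ii) [Vershynin, 2012, Theorem 5.39 and Remark 5.40] Let $Z_1,\dots,Z_N\in\mathbb R^d$ be i.i.d., with $\|\langle Z_1,v\rangle\|_{L^p}\le\kappa\sqrt p\|v\|_2$ for all $v$ and $p\ge2$. For $y>0$, with probability at least $1-2e^{-y}$,*

$$\Big\|\frac1N\sum_iZ_iZ_i^\top-\mathrm EZ_1Z_1^\top\Big\|_{\rm op}\le C\Big(\sqrt{\frac{d+y}N}+\frac{d+y}N\Big).$$

**Lemma 2.** *Let a task satisfy Assumption 1, and compute (3) in dimension $d\le cN$, where $N\ge C$. For $2\le p\le N^{1/3}$,*

$$\|\langle v,\hat\theta-\mathrm E\hat\theta\rangle\|_{L^p}\le Cp^2N^{-1/2}\|v\|_2 .$$

*If the task is regular and $\theta$ holds its first $d$ coefficients, then $\|\mathrm E\hat\theta-\theta\|_2\le Cd^{-r}$.*

*Proof.* Let $G$ be the matrix inverted in (3). Assumption 1 gives $\mathrm EZ_1Z_1^\top\succeq\kappa^{-2}I$. By Lemma 1(ii), $\|G^{-1}\|_{\rm op}\le C/N$ outside an event of probability $2e^{-cN}$. It is always at most $N^r$. So its $L^{2p}$ norm is at most $C/N$.

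Since $\|\hat\theta\|_2\le\|G^{-1}\|_{\rm op}^{1/2}(\sum_iY_i^2)^{1/2}$, Hölder's inequality bounds the $L^{2p}$ norm of $\|\hat\theta\|_2$ by $C\sqrt p$. Both bounds also hold for the versions $G_{-i}$ and $\hat\theta_{-i}$ that omit observation $i$ and keep the same penalty.

The Sherman–Morrison formula gives

$$|\langle v,\hat\theta-\hat\theta_{-i}\rangle|\le|v^\top G_{-i}^{-1}Z_i|\,|Y_i-Z_i^\top\hat\theta_{-i}| .$$

By independence, the two factors have $L^{2p}$ norms at most $C\sqrt p\,\|v\|_2/N$ and $Cp$. The estimate $\hat\theta_{-i}$ does not involve observation $i$. Hence the $i$-th Doob martingale difference of $\langle v,\hat\theta\rangle$ has $L^p$ norm at most $Cp^{3/2}\|v\|_2/N$. Lemma 1(i) proves the first claim.

For a regular task, $\mathrm E[Y_i\mid X_i]=Z_i^\top\theta+e_i$, with $\|e_i\|_{L^2}\le Cd^{-r}$. Thus

$$\mathrm E\hat\theta-\theta=\mathrm E\,G^{-1}\Big(\sum_iZ_ie_i-N^{-r}\theta\Big).$$

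Its norm is at most $\mathrm E\big[\|G^{-1}\|_{\rm op}^{1/2}(\sum_ie_i^2)^{1/2}\big]+CN^{-r-1}\le Cd^{-r}$. ∎

**Lemma 3.** *Let $p\ge2$ and let $m$ be even. For $l\le L'$ and $f\le m$, let $\xi^{(l,f)}\in\mathbb R^D$ be independent and centered, with $\|\langle v,\xi^{(l,f)}\rangle\|_{L^p}\le\nu\|v\|_2$ for all $v$. Let $z^{(l)}\in\mathbb R^D$ be fixed and let $u\ge16m\nu$. Put*

$$B=u^m\sqrt D,\qquad Q_l=\|z^{(l)}\|_m^m,\qquad T_l=\sum_k\prod_f\big(z_k^{(l)}+\xi_k^{(l,f)}\big).$$

*With probability at least $1-(L'+1)e^{-p}$,*

$$\frac12\sum_l\min(Q_l,B)-B\sqrt{pL'}\ \le\ \sum_l\min(T_l,2B)\ \le\ 2\sum_l\min(Q_l,B)+B\sqrt{pL'} .$$

*Proof.* Fix $l$ and drop it from the notation. For a nonempty set $I$ of folds and a fixed vector $w$,

$$\Big\|\sum_kw_k\prod_{f\in I}\xi_k^{(f)}\Big\|_{L^p}\le\nu^{|I|}\|w\|_2 .$$

Indeed, condition on all folds but one and apply the hypothesis. Then apply the triangle inequality in $L^{p/2}$ to the squared norm of the resulting coefficient vector, and use independence.

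For $1\le i\le m$, we have $|z_k|^{m-i}\le u^{-i}(|z_k|^m+u^m)$. So the vector $(z_k^{m-i})_k$ has Euclidean norm at most $u^{-i}(Q+B)$. Expanding the product gives

$$\|T-Q\|_{L^p}\le\big[(1+\nu/u)^m-1\big](Q+B)\le\frac{Q+B}{4e}.$$

Thus $|T_l-Q_l|\le(Q_l+B)/4$ for all $l$, outside an event of probability $L'e^{-p}$. When these bounds hold, $Q_l>B$ implies $\min(T_l,2B)\in[B/2,2B]$, and $Q_l\le B$ implies that $T_l$ is not clipped.

By Lemma 1(i), $|\sum_{l:Q_l\le B}(T_l-Q_l)|\le B\sqrt{pL'}$ outside an event of probability $e^{-p}$. Adding the two groups of terms proves the claim. ∎

**Lemma 4.** *For $U>0$ and reals $b_0,\dots,b_H$, there is a signed measure $\zeta$ on $[0,U]$ with $\int y^i\,d\zeta=b_i$ for $0\le i\le H$ and*

$$\|\zeta\|\le\sum_{i=0}^H\frac{|b_i|}{i!}\Big(\frac{2H^2}U\Big)^i .$$

*Proof.* Markov's polynomial inequality states that $\|q'\|_\infty\le(2H^2/U)\|q\|_\infty$ on $[0,U]$ when $\deg q\le H$. Iterating it bounds the coefficient of $y^i$ in $q$ by $(2H^2/U)^i\|q\|_\infty/i!$. So the linear functional $y^i\mapsto b_i$ has at most the stated norm. Extend it to $C[0,U]$ by the Hahn–Banach theorem and apply the Riesz representation theorem. ∎

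**Lemma 5.** *Let $\varphi$ be the standard normal density. For a finite signed measure $g$ on $[0,1]$, put $f_g(x)=\frac12\int[\varphi(x-y)+\varphi(x+y)]\,dg(y)$. Then*

$$\|f_g\|_1^2\le\int\frac{f_g^2}{\varphi}=\sum_{i\ \mathrm{even}}\frac1{i!}\Big(\int y^i\,dg\Big)^2 .$$

*If $g$ has total mass zero, its even moments are at most $b$ in absolute value, and $g_0$ is a probability measure on $[0,1]$, then $\int f_g^2/f_{g_0}\le b^2$.*

*Proof.* The inequality is Cauchy–Schwarz. The identity follows from $\int\varphi(x-y)\varphi(x-y')\varphi(x)^{-1}dx=e^{yy'}$, after expanding $\cosh(yy')$. For the last claim,

$$f_{g_0}(x)=\varphi(x)\int e^{-y^2/2}\cosh(xy)\,dg_0(y)\ge e^{-1/2}\varphi(x),$$

and $e^{1/2}(\cosh1-1)<1$. ∎
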